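# Ranking from Binary Labels when Corruption Does Not Preserve Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider training labels that are each flipped with an unknown probability, at most $\rho<1/2$, which may depend on the instance and the label. Such noise can change the optimal ranking. How much of the clean area under the ROC curve (AUC) must the best learner then lose? We give three answers. First, we identify the minimax AUC with the value of an explicit problem about two real random variables. Second, for balanced classes and $\rho\le 0.405$, the largest unavoidable loss is exactly $0.538\ldots\times\rho/(1-\rho)$. The constant is $(1+a)^2/4$, where $a+(1+a^2)\arctan a=1$. A randomised proper learner attains it, while maximising the corrupted AUC has constant $1$. Third, ranking differs from classification in admitting no constant-factor guarantee: as the optimal ranking risk $r$ tends to zero, the minimax risk is asymptotic to $K\sqrt r$, and we determine $K$.

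## 1 Ranking with label noise: from order-preserving to arbitrary

In bipartite ranking, one seeks a scorer that places positive instances above negative ones, with quality measured by the AUC. Label noise with constant or class-dependent rates leaves the optimal scorers unchanged (Menon et al., 2015). Menon, van Rooyen and Natarajan (2016) extended this to *boundary-consistent* instance-dependent noise, by showing that it preserves the order of the class-probabilities. They also observed that general instance-dependent noise destroys this order, so that AUC consistency fails.

We ask how large the failure is. For classification there is a familiar bound: if flip probabilities are at most $\rho$, minimising the corrupted error over any class multiplies the optimal clean error by at most $1/(1-2\rho)$ (Ghosh et al., 2015). For ranking, three questions appear not to have been posed. What is the best AUC that a learner can guarantee? Does maximising the corrupted AUC achieve it? And if the classes can be ranked almost perfectly, is the damage again a constant factor?

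Write $\kappa=\rho/(1-\rho)$, and let $\pi$ be the clean base rate. Our results are as follows.

- We reduce the minimax ranking risk, for every noise level, base rate and optimal risk, to a variational problem on the real line (Theorem 2). In finite samples, its value is already forced by boundary-consistent noise.
- We determine the worst case of this problem.
  - A proper learner has regret at most $c_\star\kappa/(\pi(1-\pi))$, up to the usual sampling error, where $c_\star=0.13456\ldots$. No learner has a smaller constant (Theorem 4).
  - Corrupted AUC maximisation has constant $1/4$, and can fail even when the class contains a perfect ranker (Proposition 5).
- We determine the problem to first order when the noise is small (Theorem 6), and when the optimal risk is small (Theorem 7). The latter case obeys a square-root law.

The analysis rests on two facts. The corrupted class-probability confines the clean one to an interval of length $\kappa$ (Lemma 1), and there is a sharp limit on how much ranking information can be hidden inside such intervals (Lemma 3). Proofs are in the appendices.

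## 2 Background and notation

### 2.1 Bipartite ranking

A distribution $D$ on $\mathcal X\times\{\pm1\}$ has marginal $M$, class-probability function $\eta(x)=\mathbb P(Y=1\mid X=x)$ and base rate $\pi\in(0,1)$. It is *separable* if $\eta$ takes values in $\{0,1\}$. The ranking risk of a scorer $s:\mathcal X\to\mathbb R$ is one minus its AUC:
$$R(s;D)=\mathbb P\big(s(X_+)<s(X_-)\big)+\tfrac12\,\mathbb P\big(s(X_+)=s(X_-)\big),$$
where $X_\pm$ are independent draws from the two classes. We assume measurability throughout, and use primes for independent copies.

The centred rank of $x$ under $s$ is $u_s(x)=\frac12\mathbb E_{X'\sim M}\operatorname{sign}(s(x)-s(X'))$. It lies in $[-\frac12,\frac12]$ and has mean zero. The *gain* of $s$ on a bounded function $g$ is
$$A(s;g)=\mathbb E[g(X)u_s(X)]=\tfrac14\,\mathbb E\big[(g(X)-g(X'))\operatorname{sign}(s(X)-s(X'))\big].$$
Expanding the definition of the risk (compare Clémençon et al., 2008) gives
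$$R(s;D)=\frac12-\frac{A(s;\eta)}{\pi(1-\pi)}.\tag{1}$$

For a bounded random variable $Z$ with distribution function $F$, let
$$G(Z)=\tfrac14\,\mathbb E|Z-Z'|=\tfrac12\int F(1-F).$$
These formulas give the following properties.

- **(G1)** $A(s;g)\le G(g(X))$, with equality for $s=g$.
- **(G2)** On a bounded interval, $G$ is a concave and weakly continuous function of the law of $Z$.
- **(G3)** $G(Z_1+Z_2)\le G(Z_1)+G(Z_2)$ and $G(Z)\le\frac12\mathbb E|Z|$.
- **(G4)** $G(\mathbb E[Z\mid W])\le G(Z)$.

If $Z\in[0,1]$ has mean $\pi$, put $R^*(Z)=\frac12-G(Z)/(\pi(1-\pi))$. This is the Bayes ranking risk when $\eta(X)$ is distributed as $Z$.

The *dimension* of a class $\mathcal S$ of scorers is the VC dimension of the family $\mathcal U$ of sets $\{s>t\}$ and $\{s\ge t\}$, for $s\in\mathcal S$ and $t\in[-\infty,\infty]$. Linear scorers on $\mathbb R^p$ have dimension $p+1$.

### 2.2 Ranking from corrupted labels

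We use the noise models of Menon et al. (2016), with all flip probabilities bounded by a known $\rho\in(0,\frac12)$.

Under instance- and label-dependent noise (ILN), the label $y$ of $x$ is flipped with probability $\rho_y(x)$. This yields a distribution $\bar D$ with marginal $M$ and class-probability function
$$\bar\eta=(1-\rho_1)\,\eta+\rho_{-1}(1-\eta).\tag{2}$$
Instance-dependent noise (IDN) is the case $\rho_1=\rho_{-1}=f$. Boundary-consistent noise (BCN$^+$) is the case $\rho_y=f_y\circ z$, where:

- $\eta$ is a non-decreasing function of the score $z$;
- each $f_y$ is non-decreasing where $\eta\le\frac12$, and non-increasing where $\eta\ge\frac12$;
- $f_1-f_{-1}$ is non-increasing.

It is *symmetric* if $f_1=f_{-1}$. Thus symmetric BCN$^+$ is contained in IDN, which is contained in ILN.

A learner maps $n$ draws from $\bar D$, and possibly some internal randomness, to a scorer $\hat s$. For a class $\mathcal S$, a noise model, and $r\in[0,\frac12]$, the *minimax risk* is
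$$\mathcal M_n(\pi,r)=\inf_{\hat s}\ \sup_{D,\bar D}\ \mathbb E\,R(\hat s;D).$$
The supremum is over all $D$ with base rate $\pi$ and $\inf_{s\in\mathcal S}R(s;D)\le r$, and all corruptions of $D$ in the model. The output need not lie in $\mathcal S$.

### 2.3 Existing work on noise and the AUC

Three lines of work bear on our questions.

1. *Immunity of the AUC.* Class-conditional noise changes the AUC only by an increasing affine map (Menon et al., 2015), and symmetric surrogates inherit this property (Charoenphakdee et al., 2019). Menon et al. (2016) and Scott (2019) treat order-preserving corruption. Ushio et al. (2026) estimate the optimal AUC under order preservation, and examine violations of it empirically.

2. *Classification under general noise.* Ghosh et al. (2015) give the multiplicative bound above, and Cannings et al. (2020) relate clean and corrupted regrets. Im and Grigas (2023) show that the unavoidable excess error under ILN is of the order of the noise level. Zhu et al. (2024) refine this using relative signal strength. The last two works conclude that ignoring the noise is optimal up to constant or logarithmic factors.

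3. *Randomisation against uncertainty.* Randomised classifiers improve the optimal error under adversarial noise (Cesa-Bianchi et al., 1999; Blanc, 2026). Ordering items whose values are known only to lie in intervals is a problem of robust scheduling (Daniels and Kouvelis, 1995). Mastin et al. (2015) study randomised minimax regret under interval uncertainty.

Unlike the first line, we assume no order preservation. Unlike the second, we study a pairwise risk, and obtain exact constants. From the third we borrow the use of minimax duality.

## 3 The minimax ranking risk under bounded noise

### 3.1 What the corrupted class-probability function reveals

Let $\ell(p)$ be the point of $[0,1-\kappa]$ nearest to $(p-\rho)/(1-\rho)$. The function $\ell$ is $2$-Lipschitz.

**Lemma 1.** *Under ILN,*
$$(1-\rho)\,\eta\ \le\ \bar\eta\ \le\ (1-\rho)\,\eta+\rho.\tag{3}$$
*Any numbers $\eta,\bar\eta\in[0,1]$ obeying (3) satisfy $\ell(\bar\eta)\le\eta\le\ell(\bar\eta)+\kappa$.*

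So the learner can hope to see an interval, but not the position of $\eta$ within it. The next definition records just these two quantities.

**Definition.** A *blur* is a pair of random variables $L\in[0,1-\kappa]$ and $B\in[0,1]$. We write $Z=L+\kappa B$ and $\mu=\mathbb E[Z\mid L]$. Define
$$V(\pi,r)=\sup\big\{R^*(\mu):\ (L,B)\text{ is a blur},\ \ \mathbb EZ=\pi,\ \ R^*(Z)\le r\big\}.$$

The constraints can always be met, by taking $Z$ to be Bernoulli.

### 3.2 Reducing the learning problem to the real line

**Theorem 2.** *Pick any $\pi\in(0,1)$ and $r\in[0,\frac12]$.*

*(a) For every class of finite dimension, under ILN, $\limsup_{n}\mathcal M_n(\pi,r)\le V(\pi,r)$.*

*(b) There is a class $\mathcal S_0$ of dimension at most $8$, depending only on $\rho$, for which $\mathcal M_n(\pi,r)\ge V(\pi,r)$ for every $n$. This holds even if $D$ is separable and the noise is symmetric BCN$^+$.*

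*(c) On the instance space of (b), let $\mathcal S$ contain all scorers, and give the learner $\bar D$ itself. The minimax risk under ILN is then exactly $V(\pi,r)$.*

Hence the three noise models have the same limiting minimax risk, in the worst case over classes of any fixed dimension bound $d\ge 8$.

### 3.3 Relation to existing work

Part (b) is compatible with the BCN$^+$ regret bound of Menon et al. (2016, Proposition 8). That bound is useful once the learner approaches the Bayes AUC on $\bar D$. This is possible uniformly when the score driving the noise is linear and the relevant functions are Lipschitz, as in their analysis of the Isotron. In (b), that score lies outside $\mathcal S_0$, and the hard distribution depends on $n$. For a misspecified class, boundary consistency therefore need not improve the distribution-free guarantee at all.

The learner in (a) post-processes a multicalibrated estimate of $\bar\eta$ (Hébert-Johnson et al., 2018). Such post-processing follows Gopalan et al. (2022), and Blanc (2026) uses a related approach against adversarial noise. Dwork et al. (2019) connect multicalibration to ranking from clean outcomes.

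## 4 The largest possible loss of AUC

### 4.1 An extremal problem

Since $Z=\mu+\kappa\,(B-\mathbb E[B\mid L])$, property (G3) bounds the gain lost to a blur by $\kappa\,G(B-\mathbb E[B\mid L])$. A natural guess for the worst case is a fair bit independent of $L$, which gives $\kappa/8$. One can hide more by staggering the intervals, and biasing each bit so that the conditional means remain equal.

Let $a=0.46733\ldots$ be the positive solution of $a+(1+a^2)\arctan a=1$, and put
$$c_\star=\frac{(1+a)^2}{16}=0.13456\ldots$$

**Lemma 3.** *For any random variables $B\in[0,1]$ and $W$,*
$$G\big(B-\mathbb E[B\mid W]\big)\le c_\star .$$
*Equality holds if $B$ given $W$ is Bernoulli with mean $1-W$, and $W$ has density*
$$w(v)=\frac{2(1+a^2)}{\big(1+(2v-1)^2\big)^2}\ \mathbf 1\big[\,|2v-1|\le a\,\big].$$

In particular,
$$V(\pi,r)\le r+\frac{c_\star\kappa}{\pi(1-\pi)}.\tag{4}$$

### 4.2 An optimal proper learner

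The bound (4) is met by a learner that outputs a member of $\mathcal S$, and knows neither $\pi$ nor $r$.

Given a corrupted sample $(x_i,\bar y_i)_{i\le n}$, let $\hat u_s$ be the centred rank under the empirical marginal. The class induces finitely many vectors $(\hat u_s(x_i))_{i\le n}$, and we keep one scorer for each. For a distribution $q$ over these scorers, put $\hat u_q=\mathbb E_{s\sim q}\hat u_s$ and
$$J_n(q,s)=\frac1n\sum_{i=1}^n\left[\frac{\mathbf 1[\bar y_i=1]}{1-\rho}\big(\hat u_s-\hat u_q\big)(x_i)+\frac\kappa2\,\big|\hat u_s-\hat u_q\big|(x_i)\right].$$
The first term is proportional to the amount by which $s$ beats $q$ in corrupted AUC. The second measures how far their ranks disagree. The learner finds $\hat q$ minimising $\max_sJ_n(q,s)$, which is a finite linear program, and returns $\hat s\sim\hat q$.

**Theorem 4.** *(a) Let $\mathcal S$ have dimension $d\ge1$. For every $D$ and every ILN corruption, the learner above satisfies*
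$$\mathbb E\,R(\hat s;D)-\inf_{s\in\mathcal S}R(s;D)\ \le\ \frac{c_\star\kappa+C\sqrt{d/n}}{\pi(1-\pi)},$$
*where $C$ is an absolute constant.*

*(b) Suppose that $(1+a)\kappa\le2\min(\pi,1-\pi)$, and let $r_0=\frac12-c_\star\kappa/(\pi(1-\pi))$. Then $V(\pi,r_0)=\frac12$. Consequently, for every $n$, every learner has worst-case regret at least $c_\star\kappa/(\pi(1-\pi))$ against $\mathcal S_0$, even under symmetric BCN$^+$ noise.*

For balanced classes, the condition in (b) reads $\rho\le1/(2+a)=0.405\ldots$, and the minimax regret is $0.538\ldots\times\kappa$. Together with (4), part (b) also gives a sharp threshold: one can guarantee to beat random guessing precisely when $r<r_0$. For example, at $\rho=0.2$ the noise can completely erase a clean AUC of $0.634$, but not one of $0.635$.

### 4.3 Why not maximise the corrupted AUC?

**Proposition 5.** *Let $\bar s$ minimise $R(\cdot\,;\bar D)$ over any class $\mathcal S$. Under ILN,*
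$$R(\bar s;D)-\inf_{s\in\mathcal S}R(s;D)\le\frac{\kappa}{4\pi(1-\pi)}.$$
*For $\pi=\frac12$ this cannot be improved, even under symmetric BCN$^+$ noise. Under such noise it can also happen that $\inf_{s\in\mathcal S}R(s;D)=0$ while $R(\bar s;D)=\rho/2$.*

Ignoring the noise thus costs a factor $1/(4c_\star)\approx1.86$ in the worst case. The last claim has no counterpart in classification, where the bound of Ghosh et al. (2015) preserves zero risk.

### 4.4 Relation to existing work

We know of no earlier sharp AUC guarantee without order preservation. The proof of Theorem 4(a) exchanges the players and responds to a distribution over comparators, a device also used by Blanc (2026). In his models, mixtures of members of the class are provably suboptimal. For worst-case AUC regret they are optimal.

## 5 Small noise and nearly perfect rankers

The worst case in Theorem 4 has a modest clean AUC. We now show how the loss depends on the optimal risk $r$.

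### 5.1 The whole curve under small noise

**Theorem 6.** *Fix $\pi\in(0,1)$ and $r\in(0,\frac12)$, and let $t=(1-2r)\min(\pi,1-\pi)$. As $\rho\to0$,*
$$V(\pi,r)=r+\frac{c_\star\big(t^2+(1-t)^2\big)}{\pi(1-\pi)}\,\kappa+o(\kappa).$$

For balanced classes, this is $r+2c_\star(1+4r^2)\kappa+o(\kappa)$. The factor $t^2+(1-t)^2$ is the largest probability that two instances have the same class-probability, given the base rate and the Bayes risk. Only nearly tied pairs matter to first order.

### 5.2 A square-root law

Let $b=(1-\kappa)/\kappa$, and define
$$Q_b(\alpha,\beta)=\frac b2\left(\frac{\pi}{1-\pi}\,\alpha^2+\frac{1-\pi}{\pi}\,\beta^2\right)+\min(1,b^2)\,\alpha\beta,$$
$$K=\max\Big\{\tfrac12(\alpha+\beta):\ \alpha,\beta\ge0,\ \ Q_b(\alpha,\beta)\le1\Big\}.$$

**Theorem 7.** *Fix $\pi$ and $\rho$. Then $V(\pi,0)=0$, and $V(\pi,r)/\sqrt r\to K$ as $r\to0$. For balanced classes,*
$$K=\sqrt{\frac{\rho}{1-\rho}}\quad\text{if }\rho\le\tfrac13,\qquad\qquad K=\frac{\rho}{\sqrt{(1-\rho)(1-2\rho)}}\quad\text{if }\rho\ge\tfrac13 .$$

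So no learner, proper or otherwise, has a multiplicative guarantee for ranking at any positive noise level. The reason is that noise can disguise a region of mass $m$, containing some positives, as part of the bulk of negatives. A scorer that knows the region places it between the classes, and pays order $m^2$. A learner must leave it among the negatives, and pays order $m$. The matching upper bound uses a scorer with only three values.

**Remark.** The square-root law survives under IDN even when $\bar D$ is known. In that case $\bar\eta$ confines $\eta$ to an interval of length at most $\rho$. This interval is $[0,\rho]$ when $\bar\eta=\rho$, and $[1-\rho,1]$ when $\bar\eta=1-\rho$. The upper bound in Theorem 2(c) uses only the length of the intervals, and the lower bound in Theorem 7 uses only the two extreme ones. Theorem 7 therefore describes this setting too, with $\rho$ in place of $\kappa$. For balanced classes, the minimax risk is asymptotic to $\sqrt{\rho r}$.

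## 6 Conclusion

Bounded noise that does not preserve order has an exactly quantifiable effect on the AUC. The minimax risk is $V(\pi,r)$, its largest excess over $r$ is governed by the constant $c_\star$, and it is of order $\sqrt r$ for nearly perfect rankers. We have evaluated $V$ in three regimes, but do not have a closed form for all parameters. Our results are statistical: the learners require the bound $\rho$, and we make no claim about their running time.

## References

- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- T. Cannings, Y. Fan and R. Samworth. Classification with imperfect training labels. *Biometrika*, 2020.
- N. Cesa-Bianchi, E. Dichterman, P. Fischer, E. Shamir and H. U. Simon. Sample-efficient strategies for learning in the presence of noise. *JACM*, 1999.
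- N. Charoenphakdee, J. Lee and M. Sugiyama. On symmetric losses for learning from corrupted labels. *ICML*, 2019.
- S. Clémençon, G. Lugosi and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 2008.
- R. Daniels and P. Kouvelis. Robust scheduling to hedge against processing time uncertainty in single-stage production. *Management Science*, 1995.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Learning from outcomes: evidence-based rankings. *FOCS*, 2019.
- A. Ghosh, N. Manwani and P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- P. Gopalan, A. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- H. Im and P. Grigas. Binary classification with instance and label dependent label noise. arXiv:2306.03402, 2023.
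- A. Mastin, P. Jaillet and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. *ISAAC*, 2015.
- A. K. Menon, B. van Rooyen and N. Natarajan. Learning from binary labels with instance-dependent corruption. arXiv:1605.00751, 2016.
- A. K. Menon, B. van Rooyen, C. S. Ong and R. Williamson. Learning from corrupted binary labels via class-probability estimation. *ICML*, 2015.
- C. Scott. A generalized Neyman–Pearson criterion for optimal domain adaptation. *ALT*, 2019.
- R. Ushio, T. Ishida and M. Sugiyama. Bayes-optimal BER and AUC: estimation and evaluation of estimators. arXiv:2609.02304, 2026.
- Y. Zhu, J. Zhang, A. Gangrade and C. Scott. Label noise: ignorance is bliss. *NeurIPS*, 2024.

## Appendix A: Helper results

### A.1 Separable distributions and boundary consistency

**Lemma 8.** *If $D$ is separable, then IDN with a flip function $f:\mathcal X\to\{0,\rho\}$ is symmetric BCN$^+$ noise.*

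*Proof.* Let $y(x)$ be the clean label. Take $z(x)=y(x)\,(2-f(x)/\rho)$ and $f_{\pm1}(z)=\rho\min\{1,(2-|z|)_+\}$. Then $\eta=\mathbf 1[z>0]$ and $f=f_{\pm1}\circ z$, and the three conditions hold. ∎

### A.2 A game on finitely many levels

Fix $\pi$ and $r$, and let $g_0=\pi(1-\pi)(\frac12-r)$. Call a blur *$\gamma$-feasible* if $|\mathbb EZ-\pi|\le\gamma$ and $G(Z)\ge g_0-\gamma$. Let $\Gamma_\gamma$ be the infimum of $G(\mu)$ over such blurs. Then $V(\pi,r)=\frac12-\Gamma_0/(\pi(1-\pi))$.

**Lemma 9.** *$\Gamma_\gamma\to\Gamma_0$ as $\gamma\to0$.*

*Proof.* Clearly $\Gamma_\gamma\le\Gamma_0$. Take $\gamma_k\to0$ and $\gamma_k$-feasible blurs with $G(\mu_k)\le\Gamma_{\gamma_k}+\gamma_k$. Along a subsequence, $(L_k,B_k,\mu_k)$ converges in law to some $(L,B,\mu_\infty)$. By (G2), the blur $(L,B)$ is $0$-feasible and $G(\mu_k)\to G(\mu_\infty)$.

For continuous $h$, the identity $\mathbb E[(Z_k-\mu_k)h(L_k)]=0$ passes to the limit. Hence $\mathbb E[Z\mid L]=\mathbb E[\mu_\infty\mid L]$, and (G4) gives $\Gamma_0\le G(\mu_\infty)$. ∎

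**Lemma 10.** *Let $\nu$ be a distribution on a finite set $\Lambda\subset[0,1-\kappa]$. There is a random ordering $\sigma$ of $\Lambda$ such that every $\gamma$-feasible blur with $L\sim\nu$ satisfies*
$$\mathbb E_\sigma\ \tfrac14\,\mathbb E\big[(Z-Z')\operatorname{sign}(\sigma(L)-\sigma(L'))\big]\ \ge\ \Gamma_\gamma .\tag{5}$$

*Proof.* By (G2), the laws of these blurs form a convex set, which we may assume is non-empty. For fixed $\sigma$, the payoff equals $\frac12\mathbb E[Z\operatorname{sign}(\sigma(L)-\sigma(L'))]$. It is affine in the law of $(L,B)$, because the law of $L'$ is fixed. Against any one blur, ordering $\Lambda$ by $\mu$ earns $G(\mu)\ge\Gamma_\gamma$. There are finitely many orderings, so the minimax theorem applies. ∎

### A.3 Multicalibration

We include the standard argument of Hébert-Johnson et al. (2018), in the form that we need.

**Lemma 11.** *Let $\mathcal U$ have VC dimension $d$, and let $1/\tau$ be an integer. From $O((d+\tau^{-1})\tau^{-4})$ corrupted examples, one can find $\hat p:\mathcal X\to\{0,\tau,\dots,1\}$ such that, with probability at least $1-\tau$,*
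$$\sup_{U\in\mathcal U}\ \sum_v\Big|\mathbb E\big[(\bar\eta(X)-v)\,\mathbf 1[X\in U,\ \hat p(X)=v]\big]\Big|\le3\tau .$$

*Proof.* Start from $\hat p=0$. In each round, use $O((d+\tau^{-1})\tau^{-2})$ fresh examples to estimate $\mathbb E[(\bar\eta-\hat p)\,\chi(\hat p)\mathbf 1_U]$ within $\tau$, for all $U\in\mathcal U$ and all maps $\chi$ from the grid to $\{\pm1\}$. By uniform convergence for VC classes and a union bound over $\chi$, this fails with probability at most $\tau^3/2$.

If no estimate exceeds $2\tau$, stop, and the claim holds. Otherwise add the offending $\tau\chi(\hat p)\mathbf 1_U$ to $\hat p$, and clip to $[0,1]$. This keeps $\hat p$ on the grid, and lowers $\mathbb E(\bar\eta-\hat p)^2$ by at least $2\tau^2-\tau^2$. So $\tau^{-2}+1$ rounds suffice. ∎

## Appendix B: Proofs of the main results

### Proof of Lemma 1

The expression (2) is smallest at $(\rho_1,\rho_{-1})=(\rho,0)$ and largest at $(0,\rho)$, which gives (3). Rearranging, $\eta$ lies in the interval of length $\kappa$ with left endpoint $(\bar\eta-\rho)/(1-\rho)$. The part of this interval inside $[0,1]$ is contained in $[\ell(\bar\eta),\ell(\bar\eta)+\kappa]$. ∎

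### Proof of Theorem 2

**Upper bound in (a).** Let $1/\varepsilon$ be an integer. The learner proceeds as follows.

1. Compute $\hat p$ from Lemma 11 with $\tau=\varepsilon^2$, and put $\hat L=\ell\circ\hat p$.
2. From fresh examples, compute an estimate $\nu$ of the law of $\hat L(X)$, within total variation $\varepsilon$.
3. Draw $\sigma$ from Lemma 10 with $\gamma=13\varepsilon$, taking $\Lambda$ to be the image of the grid under $\ell$. Return $\sigma\circ\hat L$.

With a sample size depending only on $d$ and $\varepsilon$, the first two steps succeed with probability at least $1-2\varepsilon$. Condition on this event.

Choose $s\in\mathcal S$ with $A(s;\eta)\ge g_0-\varepsilon$. Split $[-\frac12,\frac12]$ into $1/\varepsilon$ intervals of length $\varepsilon$, and let $I(x)$ be the one containing $u_s(x)$. Define
$$Z_0=\mathbb E[\eta\mid\hat p,I],\qquad p_0=\mathbb E[\bar\eta\mid\hat p,I].$$
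Since $u_s$ is within $\varepsilon$ of a function of $I$, we have $A(s;Z_0)\ge A(s;\eta)-\varepsilon$. Thus $G(Z_0)\ge g_0-2\varepsilon$ by (G1). Also $\mathbb EZ_0=\pi$.

Each level set of $I$ is the difference of two nested members of $\mathcal U$. Lemma 11 therefore gives
$$\mathbb E|p_0-\hat p|\le(2/\varepsilon)\cdot3\varepsilon^2=6\varepsilon.$$
The inequalities (3) are linear, so they hold for $(Z_0,p_0)$. By Lemma 1, $Z_0$ is within $2|p_0-\hat p|$ of the interval $[\hat L,\hat L+\kappa]$.

Couple a variable $L\sim\nu$ with $X$ so that $\mathbb P(L\ne\hat L)\le\varepsilon$. Let $Z$ be the point of $[L,L+\kappa]$ nearest to $Z_0$. Then $\mathbb E|Z-Z_0|\le13\varepsilon$. By (G3), the blur $(L,(Z-L)/\kappa)$ is $13\varepsilon$-feasible, so (5) applies.

Replacing $(L,Z)$ by $(\hat L,Z_0)$ changes the left side of (5) by at most $\frac{13}2\varepsilon+\varepsilon$. As $\sigma\circ\hat L$ is a function of $\hat p$,
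$$\mathbb E_\sigma A(\sigma\circ\hat L;\eta)=\mathbb E_\sigma A(\sigma\circ\hat L;Z_0)\ge\Gamma_{13\varepsilon}-8\varepsilon .$$
Gains lie in $[-\frac18,\frac18]$, so the unconditional expected gain is at least $\Gamma_{13\varepsilon}-9\varepsilon$. Now apply (1) and Lemma 9.

**Upper bound in (c).** Let $\hat L$ be $\ell\circ\bar\eta$ rounded down to a multiple of $\varepsilon$, and let $\nu$ be its exact law. Take $Z_0=\eta$. Then $G(Z_0)\ge g_0$, and $Z_0$ is within $\varepsilon$ of $[\hat L,\hat L+\kappa]$. The last two paragraphs apply unchanged.

**Lower bound in (c).** Let $\mathcal X=[0,1]^4\times\mathbb N$, with points $x=(l,\lambda,\phi,\omega,j)$. Let $\operatorname{fr}$ denote the fractional part. For $\theta\in[0,1)$, define
$$B_\theta(x)=\mathbf 1[\operatorname{fr}(\phi-\theta)<\lambda],\qquad s_\theta(x)=l+\kappa B_\theta(x),$$
and let $\mathcal S_0=\{s_\theta:\theta\in[0,1)\}$.

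For fixed $x$, the map $\theta\mapsto B_\theta(x)$ is the indicator of an arc of the circle. So $N$ points carry at most $4N$ score vectors, and at most $4N(N+1)$ upper level sets. This is less than $2^N$ at $N=9$, so $\mathcal S_0$ has dimension at most $8$.

Take any $0$-feasible blur. Replacing $B$ by a Bernoulli variable with mean $B$ preserves $\mu$, and does not decrease $G(Z)$, by (G4). So assume $B\in\{0,1\}$. Define $M$ by taking $l=L$ and $\lambda=\mathbb E[B\mid L]$, and independently $\phi,\omega$ uniform on $[0,1)$ and $j$ uniform on $\{1,\dots,k\}$.

Let $D_\theta$ have class-probability function $s_\theta$. Then $s_\theta(X)$ is distributed as $Z$. Hence $D_\theta$ has base rate $\pi$, and $R(s_\theta;D_\theta)=R^*(Z)\le r$. Corrupt $D_\theta$ with
$$(\rho_1,\rho_{-1})=(\rho,0)\ \text{ where }B_\theta=1,\qquad(\rho_1,\rho_{-1})=(0,\rho)\ \text{ where }B_\theta=0.\tag{6}$$
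In both cases $\bar\eta=\rho+(1-\rho)l$, so $\bar D$ does not depend on $\theta$.

For uniform $\theta$, the average of $s_\theta(x)$ is $l+\kappa\lambda$, which is distributed as $\mu$. By linearity and (G1), every scorer $s$ has $\mathbb E_\theta A(s;s_\theta)\le G(\mu)$. Thus every learner has average risk at least $R^*(\mu)$. Take the supremum over blurs.

**Lower bound in (b).** Draw independent uniform phases $\psi_1,\dots,\psi_k$, and give $x$ the deterministic label
$$y(x)=1\iff\operatorname{fr}(\omega-\psi_j)<s_\theta(x).$$
For every $(\theta,\psi)$, averaging over $\omega$ shows that the base rate is exactly $\pi$, and the risk of $s_\theta$ is exactly $R^*(Z)$. Flip labels with probability $f(x)=\rho_{y(x)}(x)$, taken from (6). By Lemma 8, this is symmetric BCN$^+$ noise.

The quantity $\pi(1-\pi)\,\mathbb ER(\hat s;D)$ is the expectation of a $[0,1]$-valued function of $n$ corrupted training examples and two clean test examples. Suppose that these $n+2$ examples have distinct coordinates $j$. Their phases are then independent, so their labels have the same conditional law as in the construction for (c). Averaged over $(\theta,\psi)$, the risk is therefore at least
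$$R^*(\mu)-\binom{n+2}{2}\frac{1}{k\,\pi(1-\pi)}.$$
Let $k\to\infty$, and take the supremum over blurs. ∎

### Proof of Lemma 3

Substituting $z=2v-1$ gives $\int w=a+(1+a^2)\arctan a=1$, so $w$ is a density. Let $\xi_\star$ be the variable $B-\mathbb E[B\mid W]$ in the proposed extremal case. For $v\in(0,1)$, it has density $(1-v)w(v)$ at $v$, and density $v\,w(v)$ at $v-1$. It is symmetric about zero.

Put $\Psi(z)=\mathbb E|z-\xi_\star|$, and for $v\in[0,1]$ put
$$\Phi(v)=(1-v)\Psi(v)+v\,\Psi(v-1).$$
We first show that $\Phi$ attains its maximum on the whole support of $w$.

Let $h(v)=v^2+(1-v)^2$ and $S(v)=\mathbb P(v-1<\xi_\star\le v)$. We have $\Psi'(z)=2\mathbb P(\xi_\star\le z)-1$, so $\Phi'$ is Lipschitz. Almost everywhere,
$$\Phi''=2hw-4S,\qquad S'=(1-2v)\,w .$$
By symmetry, $S=\frac12$ outside the support of $w$. On the support, $w=(1+a^2)/(2h^2)$. There the function $(1+a^2)/(4h)$ has derivative $(1-2v)w$, and it equals $\frac12$ at the endpoints. It therefore coincides with $S$.

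It follows that $\Phi''=0$ on the support, and $\Phi''=-2$ outside it. Since $\Phi(v)=\Phi(1-v)$, there is a constant $\Phi_\star$ with
$$\Phi(v)=\Phi_\star-\operatorname{dist}(v,\operatorname{supp}w)^2 .$$
To find it, compute
$$\Phi(0)=\mathbb E|\xi_\star|=\int(1-h)\,w=1-(1+a^2)\arctan a=a .$$
Hence $\Phi_\star=a+(1-a)^2/4=4c_\star$. In particular $\mathbb E|\xi_\star-\xi_\star'|=\int\Phi\,w=4c_\star$, which is the claimed equality.

Now let $\xi=B-\mathbb E[B\mid W]$ be arbitrary, and independent of $\xi_\star$. Given $W$, it has mean zero and lies in $[v-1,v]$, where $v=1-\mathbb E[B\mid W]$. The convex function $\Psi$ lies below its chord on that interval, so
$$\mathbb E[\Psi(\xi)\mid W]\le\Phi(v)\le4c_\star.$$
If $F$ and $F_\star$ are the distribution functions of $\xi$ and $\xi_\star$, the classical energy identity reads
$$2\,\mathbb E|\xi-\xi_\star|-\mathbb E|\xi-\xi'|-\mathbb E|\xi_\star-\xi_\star'|=2\int(F-F_\star)^2\ge0 .$$
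Therefore $\mathbb E|\xi-\xi'|\le8c_\star-4c_\star=4c_\star$. ∎

### Proof of Theorem 4

**(a)** The proof has three steps.

*Step 1: a population bound.* For a finitely supported $q$ on $\mathcal S$, put $u_q=\mathbb E_{s\sim q}u_s$. By (3), we have $|\eta-\bar\eta/(1-\rho)+\kappa/2|\le\kappa/2$. Since $u_s-u_q$ has mean zero,
$$A(s;\eta)-\mathbb E_{\tilde s\sim q}A(\tilde s;\eta)\ \le\ \mathbb E\left[\frac{\bar\eta}{1-\rho}(u_s-u_q)+\frac\kappa2|u_s-u_q|\right]=:J(q,s).\tag{7}$$

*Step 2: the empirical game has value at most $c_\star\kappa$, for every sample.* The function $J_n(q,s)$ is convex and continuous in $q$. By the minimax theorem,
$$\min_q\max_sJ_n(q,s)=\max_{q_0}\min_q\ \mathbb E_{s\sim q_0}J_n(q,s)\le\max_q\ \mathbb E_{s\sim q}J_n(q,s).$$
In the last expression, the term involving the labels averages to zero.

Draw $s\sim q$ and a uniform index $i$ independently. Let
$$T=\hat u_s(x_i),\qquad B=\mathbf 1\big[T>\mathbb E[T\mid i]\big],\qquad\xi=B-\mathbb E[B\mid i].$$
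The remaining term is $\kappa$ times
$$\tfrac12\,\mathbb E\big|T-\mathbb E[T\mid i]\big|=\mathbb E\big[B\,(T-\mathbb E[T\mid i])\big]=\mathbb E[\xi T].$$
Apply (G1) to the uniform distribution on indices. It shows that $\mathbb E[\xi T\mid s]$ is at most the value of $G$ at the conditional law of $\xi$ given $s$. By (G2) and Lemma 3, $\mathbb E[\xi T]\le G(\xi)\le c_\star$.

*Step 3: generalisation.* We use the following standard facts (see Boucheron et al., 2005). Indicators of a VC class of dimension $d$ have Rademacher complexity $O(\sqrt{d/n})$. Taking mixtures does not increase this complexity, and Lipschitz maps multiply it by at most their Lipschitz constant. Expected uniform deviations are at most a constant multiple of it.

Each function $u_s+\frac12$ is a mixture of indicators from $\mathcal U$, because
$$u_s(x)+\tfrac12=\tfrac12\,\mathbb E_{X'}\big[\mathbf 1[s(x)>s(X')]+\mathbf 1[s(x)\ge s(X')]\big].$$
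The same is then true of $u_q+\frac12$. Also, $\|\hat u_s-u_s\|_\infty$ is at most the largest deviation between empirical and true probabilities over $\mathcal U$. Finally, the summand in $J_n$ is a $3$-Lipschitz function of the rank difference. Hence
$$\mathbb E\sup_{q,s}\big(J(q,s)-J_n(q,s)\big)\le C\sqrt{d/n}.$$
Combining the three steps with (1) proves (a).

**(b)** Take the extremal pair $(W,B)$ from Lemma 3, and set $L=\pi-\kappa(1-W)$. Both $W$ and $1-W$ are at most $(1+a)/2$, so the hypothesis gives $L\in[0,1-\kappa]$. This blur has $\mu=\pi$ and $Z=\pi+\kappa\xi_\star$. Thus $R^*(\mu)=\frac12$ and $R^*(Z)=r_0$. The claim about learners follows from Theorem 2(b). ∎

### Proof of Proposition 5

Apply (7) with $q$ concentrated on $\bar s$. The first term is non-positive, because $\bar s$ maximises $A(\cdot\,;\bar\eta)$. Breaking ties at random shows that $u_s(X)$ is a conditional expectation of a uniform variable on $[-\frac12,\frac12]$. So $\mathbb E|u_s|\le\frac14$ for every scorer, and the second term is at most $\kappa/4$.

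Both examples below are separable, with flip probabilities in $\{0,\rho\}$, so Lemma 8 applies to them.

For tightness, fix $0<\gamma<\kappa$ and take two cells of mass $\frac12$. In the first, a fraction $(1+\gamma)/2$ is positive, and only positives are flipped. In the second, a fraction $(1-\gamma)/2$ is positive, and only negatives are flipped. The second cell has the higher corrupted positive rate, by $\rho-(1-\rho)\gamma>0$. If $\mathcal S$ consists of the two orderings of the cells, then $\bar s$ is the wrong one. Its regret is $\gamma$, which can be arbitrarily close to $\kappa$.

For the last claim, take four groups of mass $\frac14$. Groups 1 and 2 are negative, and groups 3 and 4 are positive. Flip only groups 2 and 3, so that $\bar\eta$ takes the values $0,\rho,1-\rho,1$. Let $\mathcal S$ contain two scorers.

- The first lists the groups in the increasing order $2,1,4,3$. Its clean risk is zero, and its corrupted gain is $G(\bar\eta(X))-2\rho/16$.
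- The second uses the order $1,2,3,4$, except that a fraction $\sqrt{2\rho}$ of group 2 is placed just above the same fraction of group 3. Its clean risk is $\rho/2$, and its corrupted gain is $G(\bar\eta(X))-2\rho(1-2\rho)/16$.

The second has the larger corrupted gain. ∎

### Proof of Theorem 6

**Lower bound.** By symmetry, assume $\pi\le\frac12$. Then $t<\pi$ and $g_0=(1-\pi)t/2$. Fix $t_1$ slightly larger than $t$. Let $\mu$ equal $\pi+(1-t_1)\Delta$ with probability $t_1$, and $\pi-t_1\Delta$ otherwise. Then $\mathbb E\mu=\pi$ and $G(\mu)=t_1(1-t_1)\Delta/2$.

Let $\Delta_0$ be the value at which $G(\mu)=g_0$. At $\Delta_0$, the two values of $\mu$ are
$$\pi+(1-\pi)\,t/t_1\qquad\text{and}\qquad\pi-(1-\pi)\,t/(1-t_1).$$
Both lie in $(0,1)$ when $t_1$ is close enough to $t$.

Take the extremal pair $(W,B)$ independent of $\mu$, and put $L=\mu-\kappa(1-W)$. For small $\kappa$ and $\Delta$ near $\Delta_0$, this is a blur. Moreover $L$ determines $\mu$ and $W$, so $\mathbb E[Z\mid L]=\mu$. The two clusters of $Z$ do not overlap, which gives
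$$G(Z)=G(\mu)+c_\star\kappa\,\big(t_1^2+(1-t_1)^2\big).$$
Choose $\Delta=\Delta_0-O(\kappa)$ so that $G(Z)=g_0$. Then $R^*(Z)=r$, and $R^*(\mu)$ has the claimed form with $t_1$ in place of $t$. Let $\kappa\to0$, and then $t_1\to t$.

**Upper bound.** Along any sequence $\kappa\to0$, choose $0$-feasible blurs with $R^*(\mu)\ge V(\pi,r)-\kappa^2$. Then
$$\pi(1-\pi)\,\big(V(\pi,r)-r\big)\le G(Z)-G(\mu)+\kappa^2 .$$
The lower bound and (4) give $R^*(\mu)\to r$. Along a subsequence, $\mu$ converges in law to some $\mu_0$, with mean $\pi$ and $R^*(\mu_0)=r$.

Write $Z=\mu+\kappa\xi$. Partition $[0,1]$ into finitely many intervals $I_j$, whose interior cut points are not atoms of $\mu_0$. We split
$$G(Z)-G(\mu)=\tfrac14\,\mathbb E\big[\,|Z-Z'|-|\mu-\mu'|\,\big]$$
into three parts.

- Pairs with $\mu,\mu'\in I_j$ contribute at most $c_\star\kappa\,\mathbb P(\mu\in I_j)^2$. This follows from the triangle inequality and Lemma 3, applied conditionally on $\mu\in I_j$.
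- Pairs in different intervals with $|\mu-\mu'|>2\kappa$ contribute zero. For these, $Z-Z'$ has the sign of $\mu-\mu'$, and $\mathbb E[\xi\mid L]=0$.
- The remaining pairs lie within $2\kappa$ of a cut point. They have probability $o(1)$, and so contribute $o(\kappa)$.

Letting $\kappa\to0$ and then refining the partition gives
$$\limsup\ \frac{G(Z)-G(\mu)}{\kappa}\le c_\star\,\mathbb P(\mu_0=\mu_0').$$

It remains to bound this collision probability. Draw a label with class-probability $\mu_0$, and fix an atom of $\mu_0$. Let $m_\pm$ be the probabilities of missing this atom within the two classes. Counting only ties,
$$r\ge\tfrac12(1-m_+)(1-m_-)\ge\tfrac12(1-m_+-m_-).$$
So the mass outside the atom is $\pi m_++(1-\pi)m_-\ge t$. Every atom thus has mass at most $1-t$. Since $t\le\frac12$, the squared masses sum to at most $t^2+(1-t)^2$. ∎

### Proof of Theorem 7

From $2\min(x,y)=x+y-|x-y|$ we obtain
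$$2\pi(1-\pi)\,R^*(Z)=\mathbb E\min\big\{Z(1-Z'),\ Z'(1-Z)\big\}.\tag{8}$$

**Lower bound.** For small $\alpha,\beta\ge0$, consider the following blur.

| $L$ | $B$ | $Z$ | probability |
|---|---|---|---|
| $0$ | $0$ | $0$ | $(1-\pi)(1-\beta)-b\pi\alpha$ |
| $0$ | $1$ | $\kappa$ | $\pi\alpha/\kappa$ |
| $1-\kappa$ | $0$ | $1-\kappa$ | $(1-\pi)\beta/\kappa$ |
| $1-\kappa$ | $1$ | $1$ | $\pi(1-\alpha)-b(1-\pi)\beta$ |

It has $\mathbb EZ=\pi$, and (8) gives $R^*(Z)=Q_b(\alpha,\beta)$. A fraction $\alpha$ of the positives has $L=0$, and a fraction $\beta$ of the negatives has $L=1-\kappa$. Hence $R^*(\mu)=(\alpha+\beta)/2$. Scaling the maximiser in the definition of $K$ by $\sqrt r$ gives $V(\pi,r)\ge K\sqrt r$ for all small $r$.

**Upper bound.** Take any $0$-feasible blur, and draw a label with class-probability $Z$. Fix $\delta\in(0,(1-\kappa)/2)$. Call $L$ *low* if $L\le\delta$, *high* if $L\ge1-\kappa-\delta$, and *middle* otherwise. Let $\alpha$ be the fraction of positives that are low, and $\beta$ the fraction of negatives that are high. Let $m$ be the probability of the middle.

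Put $b_\delta=(1-\kappa-\delta)/(\kappa+\delta)$. Low points have $1-Z\ge b_\delta Z$, and high points have $Z\ge b_\delta(1-Z)$. Middle points have $Z\in[\delta,1-\delta]$. So the minimum in (8) is at least:

- $b_\delta ZZ'$ if both points are low;
- $b_\delta(1-Z)(1-Z')$ if both are high;
- $\min(1,b_\delta^2)\,Z(1-Z')$ if the first is low and the second is high, and symmetrically;
- $\delta^2$ if both are in the middle.

Taking expectations gives
$$Q_{b_\delta}(\alpha,\beta)\le r,\qquad\delta^2m^2\le2\pi(1-\pi)\,r .$$
In particular, $\alpha$, $\beta$ and $m$ are $O(\sqrt r)$, with constants depending only on $\pi$, $\kappa$ and $\delta$. Since $Q_{b_\delta}\ge(b_\delta/b)^2Q_b$, we also have $(\alpha+\beta)/2\le(b/b_\delta)K\sqrt r$.

The scorer that orders low, middle, high is a function of $L$, so its risk is at least $R^*(\mu)$. Ties at the low and high levels cost it at most $(\alpha+\beta)/2$. Every other loss involves a positive that is not high and a negative that is not low. Therefore
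$$R^*(\mu)\le\frac{\alpha+\beta}2+\Big(\alpha+\frac m\pi\Big)\Big(\beta+\frac m{1-\pi}\Big)\le\frac b{b_\delta}K\sqrt r+O(r).$$
This gives $V(\pi,0)=0$. Letting $r\to0$ and then $\delta\to0$ gives the limit.

For $\pi=\frac12$, the form $Q_b$ is symmetric, and it is convex because $\min(1,b^2)\le b$. The maximum defining $K$ is thus attained at $\alpha=\beta$, so $K=(b+\min(1,b^2))^{-1/2}$. Substituting $b=(1-2\rho)/\rho$ gives the two stated formulas. ∎
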